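# CausalVAE with an Unknown Prior: An Exact Criterion for Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalVAE attaches one label to each latent concept, and its identifiability theorem assumes a Gaussian conditional prior and a differentiable decoder. We let the prior of each concept be an unknown family of positive $C^1$ densities, and the decoder any Borel injection. The labels may satisfy arbitrary joint constraints, provided that no two of them share a nonconstant function. We then give a necessary and sufficient condition for an individual model to be identifiable. It applies when each concept is determined by its own likelihood ratios, and also when the data contain a continuous unlabelled factor. There are exactly two obstructions: a symmetry that would remain even if the prior were known, and a rotation of Gaussian concepts. The second requires at least four Gaussian concepts. No genericity is assumed. As a consequence, a first-order condition on $n+1$ label vectors replaces the second-order condition on $2n+1$ vectors used in nonparametric nonlinear ICA. We also treat vector-valued concepts, labels confined to a surface, and the causal matrix.

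## 1 Introduction

A disentangled representation can be trusted only if the data determine it. Observed labels are a common way to achieve this. In CausalVAE, Yang et al. [1] give each of $n$ concepts $z_i$ a label $u_i$ and use the prior $\prod_i p(z_i\mid u_i)$. Their Theorem 1 states that, for Gaussian factors and a differentiable decoder of full rank, the sufficient statistics of the concepts are determined up to a diagonal affine map.

Two questions remain. First, the true prior is unknown and need not belong to any parametric family. Second, causally related labels do not occur in every combination. In the pendulum data of [1], two of the four labels are functions of the other two.

A toy example shows that the second point matters. Take the prior $\mathcal N(u,I)$ and suppose that only the label vectors $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$ occur. Reflection in the plane $z_1+z_2+z_3=-1$ preserves all three conditional laws and mixes all three concepts. So the theorem of [1] needs a condition on the observed labels beyond its requirement $u_i\ne0$.

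In this paper we address both questions together. We make three contributions.

1. For unknown nonparametric priors we prove an exact criterion for identifiability (Theorem 1). Under its hypotheses, if at most three concepts are Gaussian, a model is identifiable with its prior unknown exactly when it is identifiable with its prior known.
2. We prove versions for concepts of arbitrary and unknown dimension, with no smoothness at all (Theorem 2).
3. We derive explicit conditions for $n+1$ label vectors, for binary labels, for the prior of [1], and for labels on a surface (Section 5).

## 2 Related Works

We first review identifiability from auxiliary variables, and then results that use causal or compositional structure.

### 2.1 Disentangled Representation Learning

Khemakhem et al. [2] identify exponential-family priors with $k$ statistics per component from $nk+1$ values of an auxiliary variable. Hyvärinen et al. [3] allow nonparametric priors. They need a smooth decoder and $2n+1$ values at which a matrix of first and second derivatives has full rank. Both conditions are sufficient only, and neither paper assumes one label per concept.

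Xi and Bloem-Reddy [4] allow Borel decoders. They describe indeterminacies as transports between admissible priors, which reduce to measure-preserving automorphisms when the prior is fixed. Squires and Ravikumar [5] extend this framework, and Yi et al. [6] connect identifiability with extrapolation. We adopt the viewpoint of [4] and determine when such transports exist for the CausalVAE prior. Wu [7] obtains identifiability without labels, for Gaussian mixtures and piecewise affine decoders.

### 2.2 Causal and Compositional Representation Learning

Komanduri et al. [8] extend [1] to nonlinear mechanisms, with exponential families and $nk+1$ label values. Wendong et al. [9] use known intervention targets and smooth decoders. They identify components from single-node interventions and blocks from multi-node ones. Other results concern Gaussian latents under single-node interventions [10], general environments under variability conditions [11], and linear decoders [12]. These papers allow concepts to be dependent given the auxiliary variable. The prior of [1] does not, so our results do not contain theirs.

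The closest work on incomplete label sets is that of Mahajan et al. [13]. They show that additive energy models extrapolate to the discrete affine hull of the observed attributes, and in general no further. Our Theorem 2(a) is the counterpart of their result. Theorems 1 and 2(b) go beyond the affine hull by using the conditional independence of the concepts.

Our proofs use the Hellinger transform [14], the differencing method behind the theorems of Darmois–Skitovich, Kotlarski and Rao [15, 16], and Rokhlin's theory of measurable partitions [18]. The quadratic condition in Theorem 2 parallels one of Székely and Rao [17] for linear forms. The main new step is Lemma 4, a rigidity result for measures carried by curves.

## 3 CausalVAE with a Nonparametric Prior

We define the model and then describe what two models with the same observations have in common.

### 3.1 The Generative Model

Let $n\ge2$, and let $U\subset U_1\times\dots\times U_n$ be the set of observed label vectors. It may be finite or infinite. Here $U_i$ is the set of values taken by $u_i$ on $U$, and $|U_i|\ge2$. A *model* $\theta$ is

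$$
x=f(z)+\xi,\qquad p(z\mid u)=p_0(z_0)\prod_{i=1}^n p_i(z_i\mid u_i). \tag{1}
$$

Each $z_i$ lies in a standard Borel space, and the $p_i(\cdot\mid c)$ are positive densities with respect to a fixed $\sigma$-finite measure on it. The variable $z_0$ collects unlabelled factors and may be constant. The decoder $f$ is a Borel injection into $\mathbb R^d$. As in [1], the noise $\xi$ is independent of $(z,u)$, has the same law in all models, and has a characteristic function that is nonzero almost everywhere.

A model is *regular* if, for each $i\ge1$, the concept $z_i$ is real and the $p_i(\cdot\mid c)$ are positive $C^1$ Lebesgue densities, not all equal. No regularity in $c$ is required. The Gaussian priors of [1] are regular whenever they depend on their labels.

### 3.2 Likelihood Ratios of the Concepts

Fix $u^0\in U$. Write $P_u$ for the law of $z$ given $u$, and put $P=P_{u^0}$. Unless stated otherwise, probabilities refer to $P$. Let $V_i$ be the space of real functions on $U$ that depend only on $u_i$ and vanish at $u^0$. Define

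$$
Y_i(u)=\log\frac{p_i(z_i\mid u_i)}{p_i(z_i\mid u_i^0)},\qquad S(u)=\sum_{i=1}^nY_i(u)=\log\frac{dP_u}{dP}. \tag{2}
$$

The $Y_i$ are independent, and $Y_i$ takes values in $V_i$. We write $Y=(Y_1,\dots,Y_n)$. By "a function of" a family of random variables we mean almost surely a Borel function of countably many of them.

A model is *resolved* if $z_0$ is constant and each $z_i$ is a function of $Y_i$. A regular model with constant $z_0$ is resolved whenever the maps $z_i\mapsto Y_i$ are injective. This includes the prior $\mathcal N(u,I)$.

Two models $\theta,\tilde\theta$ are *equivalent* if they give the same law of $x$ for every $u\in U$. Dividing characteristic functions shows that $f(z)$ and $\tilde f(\tilde z)$ then have the same laws. A Borel injection has a Borel image and a Borel inverse, so we can put both models on one space by setting $\tilde z=\tilde f^{-1}(f(z))$. This map is a bijection up to null sets and carries each $P_u$ to $\tilde P_u$. Hence

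$$
\tilde S(u)=S(u)\quad\text{a.s., for every }u\in U. \tag{3}
$$

The data thus determine the sum in (2). The next proposition explains why one wants the summands.

**Proposition 1.** *Let $\theta,\tilde\theta$ be equivalent. Then $\tilde Y_i(u)=Y_i(u)$ a.s. for all $i,u$ if and only if the two models give the same law of $x$ for every label vector in $U_1\times\dots\times U_n$, observed or not.*

*If this holds and $\theta$ is resolved, then $z_i$ and $\tilde z_i$ are functions of each other. If moreover both priors have Gaussian factors, then $\tilde z_i$ is an affine function of $z_i$.*

The proof is in Appendix A.

## 4 Identifiability Analysis

**Definition 1.** Write $\theta\sim\tilde\theta$ if the models are equivalent and $\tilde Y_i(u)=Y_i(u)$ a.s. for all $i$ and $u$. A model $\theta$ is *identifiable* in a class of models if $\theta\sim\tilde\theta$ for every equivalent $\tilde\theta$ in the class.

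By Proposition 1, this does not depend on $u^0$. For resolved models it gives componentwise recovery of the concepts, which is affine in the Gaussian case, as sought in [1].

We call $U$ *separated* if $V_i\cap V_j=\{0\}$ for all $i\ne j$. This means that no nonconstant function of one label coincides on $U$ with a function of another. It is a condition on pairs only. For binary labels it says that no label is a copy or the negation of another.

In a regular model, concept $i$ is *Gaussian* if there are a $C^1$ diffeomorphism $T_i$ of $\mathbb R$ and an $a_i\in V_i$ such that $T_i(z_i)$ has law $\mathcal N(a_i(u),1)$ under every $P_u$. Then $Y_i=T_ia_i-a_i^2/2$, and $a_i$ is unique up to sign. Let $G$ be the set of Gaussian concepts. A normal prior whose variance depends on the label is not Gaussian in this sense.

Up to null sets, countably many $S(u)$ generate the $\sigma$-field of $S$. Let $w$ be the mass that the conditional law of $z$ given $S$ assigns to the realized point $z$. We use three conditions, all on the true model alone.

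- **(D)** Every $Y_i(u)$ is a function of $S$.
- **(R)** Every $Y_i(u)$ is a function of $(S,w)$.
- **(G)** Every orthogonal matrix $(O_{ij})_{i,j\in G}$ with $\sum_jO_{ij}a_j\in V_i$ for all $i\in G$ is diagonal.

Clearly (D) implies (R). If $z_0$ has no atoms, then $w=0$ and the two coincide.

**Theorem 1.** *Let $\theta$ be a regular model, and suppose that:*

1. *The label set $U$ is separated.*
2. *The model $\theta$ is resolved, or $z_0$ has no atoms.*

*Then $\theta$ is identifiable among regular models if and only if (R) and (G) hold.*

*Under assumption 1 alone, (R) and (G) are necessary, (D) and (G) together are sufficient, and (R) implies (G) whenever $|G|\le3$.*

Lemma 1 below shows that (R) is exactly identifiability with the prior known. So the only ambiguity that an unknown prior adds is a Gaussian rotation. Appendix B.1 contains the proof.

The implementation in [1] uses a vector for each concept, so we also consider general concept spaces. An *additive relation* on $U$ is a nonzero tuple $a_i\in V_i$ with $\sum_ia_i=0$. A *quadratic relation* is a nonzero tuple of symmetric functions $k_i$ on $U\times U$ with $k_i(\cdot,v)\in V_i$ for all $v$ and $\sum_ik_i=0$.

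**Theorem 2.** *Consider identifiability among all models (1).*

*(a) Every model on $U$ is identifiable if and only if $U$ has no additive relation.*

*(b) Suppose that $U$ has no quadratic relation, or that $U$ is separated and each $Y_i(u)$ is bounded. Then (D) implies that $\theta$ is identifiable. If $\theta$ is resolved or $z_0$ has no atoms, then $\theta$ is identifiable if and only if (R) holds.*

The proof is in Appendix B.2.

## 5 Consequences and Examples

In this section, identifiability is among regular models. The corollaries are proved in Appendices B.3 and B.4.

### 5.1 Finitely Many Label Vectors

**Corollary 1.** *Let $U$ be separated and $\theta$ regular. Suppose that $u^1,\dots,u^n\in U$ make the matrix*

$$
M(z)=\big[\partial_{z_i}\log p_i(z_i\mid u^k_i)-\partial_{z_i}\log p_i(z_i\mid u_i^0)\big]_{k,i=1}^n
$$

*invertible for every $z$. Then $\theta$ is identifiable if and only if (G) holds. In particular, it is identifiable if $|G|\le3$. No regular model is identifiable when $|U|\le n$.*

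For instance, $U=\{(0,0,0),(0,1,1),(1,0,1),(2,0,0)\}$ is separated. Here $M$ is invertible whenever the log-ratios of each prior have nonvanishing derivatives. These four label vectors then determine the laws at all twelve combinations, whereas an affine-hull argument needs five.

**Corollary 2.** *(a) If each label takes two real values, a regular model is identifiable if and only if $U$ affinely spans $\mathbb R^n$.*

*(b) Let $U$ be separated and $p_i(\cdot\mid u_i)=\mathcal N(\lambda_i(u_i),1)$, with $\lambda_i$ nonconstant. The model is identifiable if and only if the functions $a_i=\lambda_i(u_i)-\lambda_i(u_i^0)$ are linearly independent and (G) holds. When this fails, an affine isometry of the concepts gives a counterexample.*

Part (b) covers the prior $\mathcal N(u,I)$ of [1]. By its last sentence, the criterion is also exact for differentiable decoders.

### 5.2 Labels on a Surface

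Two freely varying causes can suffice for any number of concepts.

**Corollary 3.** *Let $U=\psi(\Omega)$, where $\Omega\subset\mathbb R^2$ is open and connected and $\psi:\Omega\to\mathbb R^n$ is real analytic. Suppose that the differentials $d\psi_i$ are pairwise linearly independent everywhere. Let $\theta$ be regular, with $\log p_i(z_i\mid c)$ real analytic in $c$. If for each $i$ the elements $Y_i\in V_i$, indexed by $z_i\in\mathbb R$, are affinely independent, then $\theta$ is identifiable.*

*This applies to Student location priors centred at $u_i$. These are identifiable even among all models (1).*

### 5.3 The Causal Matrix

The causal matrix $A$ of [1] does not appear in (1), so it can be identified only through a link with the law of the concepts. We use the structural equation of [1].

**Corollary 4.** *Let $\theta\sim\tilde\theta$ both have priors as in Corollary 2(b), with measurable means, and let the labels be random. Suppose that in each model the concept vector satisfies $z=A^Tz+\epsilon$ for that model's DAG matrix, with $\operatorname{Cov}(\epsilon)$ a positive multiple of $I$. Then $\tilde A=JAJ$ and $\tilde\epsilon=J\epsilon+b$ for a diagonal sign matrix $J$ and a constant $b$.*

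### 5.4 Sharpness

**Four Gaussian concepts can rotate.** For $e\in\mathbb R^4$ let

$$
u_1=(e_1,e_3+e_4),\quad u_2=(e_2,e_3-e_4),\quad u_3=(e_3,e_1+e_2),\quad u_4=(e_4,e_1-e_2).
$$

Each pair of labels ranges over all of $\mathbb R^4$, so $U$ is separated. Let $z\mid u\sim\mathcal N(e,I)$, with reference $e=0$. Then $S(u)=\langle z,e\rangle-|e|^2/2$, so (D) holds. However, the orthogonal map

$$
e\mapsto(e_3+e_4,\ e_3-e_4,\ e_1+e_2,\ e_1-e_2)/\sqrt2
$$

violates (G).

**Separation cannot be dropped.** Let $u_1=u_2$ take three values. Under them, let $e^{z_1},e^{z_2}$ be independent unit-scale gamma variables with shapes $(1,1)$, $(2,1)$ and $(1,2)$. The nonzero coordinates of $S$ are $z_1$ and $z_2$. So (D) holds, $M=I$, and no concept is Gaussian. Yet $\log(e^{z_1}+e^{z_2})$ and $z_1-z_2$ are independent under every label, by the classical gamma–beta property [20]. They define an equivalent regular model with different concepts.

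## 6 Conclusion

We have characterized the identifiable models of CausalVAE type under pairwise separation of the labels, without a parametric prior or a smooth decoder. The result has three limits. The necessity of (R) uses Borel decoders, so a smaller decoder class may be identifiable more often. Without assumption 2 of Theorem 1, a gap remains between (R) and (D). Finally, unseparated labels admit further obstructions, such as the gamma example, and we have not classified them.

## References

[1] M. Yang, F. Liu, Z. Chen, X. Shen, J. Hao, J. Wang. CausalVAE: Structured causal disentanglement in variational autoencoder. arXiv:2004.08697; CVPR, 2021.

[2] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. AISTATS, 2020.

[3] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

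[4] Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. AISTATS, 2023.

[5] C. Squires, P. Ravikumar. A unifying framework for unsupervised concept extraction. arXiv:2604.24936.

[6] S. Yi, Y. Lu, C. Squires, P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509.

[7] P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.

[8] A. Komanduri, Y. Wu, F. Chen, X. Wu. Learning causally disentangled representations via the principle of independent causal mechanisms. IJCAI, 2024.

[9] L. Wendong et al. Causal component analysis. NeurIPS, 2023.

[10] S. Buchholz et al. Learning linear causal representations from interventions under general nonlinear mixing. NeurIPS, 2023.

[11] I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

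[12] I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.

[13] D. Mahajan et al. Compositional risk minimization. ICML, 2025.

[14] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[15] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 1967.

[16] A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[17] G. Székely, C. R. Rao. Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A* 62, 2000.

[18] V. Rokhlin. On the fundamental ideas of measure theory. *Mat. Sbornik* 25, 1949.

[19] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[20] E. Lukacs. A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 1955.

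[21] J. V. Pereira, L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.

[22] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 2014.

[23] A. Ghoshal, J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. AISTATS, 2018.

## A Proof of Proposition 1

Regard $Y_i$ as a function of $u_i$. For $v\in\prod_iU_i$ we have $dP_v/dP=\exp\sum_iY_i(v_i)$, so equal summands give equal laws. For the converse, apply the argument for (3) to a vector $v$ that differs from $u^0$ only in coordinate $i$.

Now let $\theta$ be resolved. Each $z_j$ is a function of $Y_j=\tilde Y_j$, hence of $\tilde z_j$. So $(\tilde z_i,z_i)$ is independent of $(z_j)_{j\ne i}$. Since $\tilde z_i$ is a function of $z$, it is a function of $z_i$ alone.

For Gaussian factors, let $L$ be the span of $1$ and the $Y_i(u)$. It consists of polynomials of degree at most two in $z_i$. Since it determines $z_i$, it is not contained in any $\operatorname{span}\{1,(z_i-c)^2\}$. Thus $L$ is the space of all polynomials in $z_i$ of degree at most $k$, where $k=\dim L-1\in\{1,2\}$. The same holds for $\tilde z_i$. Both $\tilde z_i$ and $\tilde z_i^k$ lie in $L$, so $\tilde z_i$ is affine in $z_i$. ∎

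## B Identifiability

### B.1 Proof of Theorem 1

**Sketch of proof.** Step 1 relates (R) to symmetries and proves necessity. Step 2 shows that corresponding Hellinger transforms of two equivalent models differ by the exponential of a polynomial. Step 3 shows that a nontrivial polynomial forces both likelihood-ratio curves to be straight. Step 4 uses a rank count to leave only Gaussian rotations. Step 5 passes from equality in law to almost sure equality.

We use three classical theorems.

- **Rokhlin [18].** Let a Borel map send a standard probability space to a standard Borel space $B$. Suppose that almost all conditional laws are atomless, or that almost all are uniform on $N$ points. Then, up to null sets, the space is a product $B\times K$ with product measure, and the map is the projection. Here $K$ is $\mathbb R/\mathbb Z$ or $\mathbb Z/N\mathbb Z$ respectively, with the uniform law.
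- **Marcinkiewicz [19].** A characteristic function that is the exponential of a polynomial belongs to a normal or degenerate law.
- **Hadamard.** If two nonzero entire functions of order at most two have the same zeros with multiplicity, their quotient is $e^q$ for a polynomial $q$ of degree at most two.

**Details.**

**Step 1: symmetries and necessity.** A *symmetry* is a Borel bijection $\tau$ of the latent space that preserves every $P_u$, $u\in U$. Equivalently, it preserves $P$, and preserves each $S(u)$ almost surely. Keeping the prior and replacing $f$ by $f\circ\tau^{-1}$ gives an equivalent model with $\tilde Y=Y\circ\tau$.

**Lemma 1.** *In any model, (R) holds if and only if every symmetry preserves every $Y_i(u)$ almost surely.*

*Proof.* A symmetry preserves almost every conditional law given $S$. Being injective, it preserves the masses of points, and so it preserves $w$. This proves the forward implication.

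Conversely, suppose that $Y_i(u)$ is not a function of $(S,w)$. The conditional law of $z$ given $(S,w)$ is atomless when $w=0$ and uniform on a finite set when $w>0$. Choose a Borel set $B$ of values of $(S,w)$, of positive probability, on which the conditional law of $Y_i(u)$ is nondegenerate. Shrink $B$ so that the conditional laws of $z$ are all atomless, or all uniform on the same number of points.

By Rokhlin's theorem, the part of the space above $B$ is $B\times K$. For $g\in K$, extend the map $(b,k)\mapsto(b,k+g)$ by the identity. After modification on a null set, this is a symmetry. If all these maps preserved $Y_i(u)$, Fubini's theorem would make $Y_i(u)$ a function of $b$ on $B\times K$. This contradicts the choice of $B$. ∎

In a regular model, call concept $i$ *linear* if $Y_i=T_i(z_i)a_i+b_i$ for a real function $T_i$ and fixed $a_i,b_i\in V_i$. Then $T_i$ is $C^1$, and the *direction* $a_i$ is nonzero. Gaussian concepts are linear.

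**Lemma 2.** *If a regular model satisfies (R), then the directions of its linear concepts are linearly independent, and $|U|\ge n+1$.*

*Proof.* For each $i$, some $Y_i(u)$ is a nonconstant $C^1$ function of $z_i$. Choose an open box $Q\subset\mathbb R^n$ on which these $n$ functions have nonzero derivatives. They separate the points of $Q$, and $T_i'\ne0$ on $Q$ for every linear concept.

Suppose that the conclusion fails. If $\sum c_ia_i=0$ nontrivially, use $T_i$ in place of $z_i$ for the linear concepts. In these coordinates, $S$ is constant in the direction $c$. If $|U|\le n$, then $S$ is a $C^1$ map of rank less than $n$, and we apply the constant rank theorem near a point of $Q$ where its rank is largest.

In both cases we obtain a closed $C^1$ coordinate cube inside $Q$ on which $S$ does not depend on the first coordinate. The density of the concepts on this cube is positive and continuous. On each segment parallel to the first axis, send the conditional $q$-quantile to the conditional $(1-q)$-quantile. Leave $z_0$ and all points outside the cube fixed. This is a symmetry that changes $Y$, contrary to Lemma 1. ∎

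By Lemma 1, (R) is necessary. Suppose that (R) holds and that a nondiagonal $O$ violates (G). For $i\in G$ put

$$
\tilde z_i=\sum_jO_{ij}T_j(z_j),\qquad\tilde a_i=\sum_jO_{ij}a_j,
$$

and leave the other coordinates unchanged. Under $P_u$, the new coordinates are independent with laws $\mathcal N(\tilde a_i(u),1)$. We have $\tilde a_i\in V_i$, and $\tilde a_i\ne0$ by Lemma 2. Absorbing the change of variables into the decoder gives an equivalent regular model. If row $i$ of $O$ has a nonzero off-diagonal entry, then $\tilde Y_i$ is not a function of $z_i$. So (G) is necessary.

A nondiagonal orthogonal matrix has at least two such rows, say $i$ and $j$. By Lemma 2, each of $V_i$ and $V_j$ then meets $\operatorname{span}\{a_k:k\in G\}$ in dimension at least two. If $|G|\le3$, this contradicts separation. Hence (R) implies (G) in that case.

**Step 2: the polynomial discrepancy.** Let $\theta,\tilde\theta$ be any equivalent models. For finite $F\subset U\setminus\{u^0\}$, put

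$$
\Delta_F=\Big\{\alpha\in\mathbb R^F:\alpha_u>0,\ \sum_u\alpha_u<1\Big\},\qquad H_i(\alpha)=\mathbb E\,e^{\langle\alpha,Y_i\rangle},
$$

where $\langle\alpha,a\rangle=\sum_u\alpha_ua(u)$. On the closed simplex, convexity gives

$$
e^{\langle\alpha,Y_i\rangle}\le1-\sum_u\alpha_u+\sum_u\alpha_ue^{Y_i(u)}.
$$

So $H_i$ is continuous there, satisfies $0<H_i\le1$, and equals $1$ at the vertices. It extends holomorphically to $\Delta_F+\mathrm i\mathbb R^F$, where $|H_i|\le1$.

Set $D_i=\log\tilde H_i-\log H_i$. By independence, $\prod_iH_i(\alpha)=\mathbb E\,e^{\langle\alpha,S\rangle}$. Therefore (3) gives

$$
\sum_{i=1}^nD_i=0. \tag{4}
$$

Since $D_i$ vanishes at the vertices, it vanishes on the closed simplex whenever it is affine on $\Delta_F$. Also, $\partial_tD_i=0$ whenever $t$ annihilates $V_i$.

**Lemma 3.** *If $U$ is separated, each $D_i$ is a polynomial of degree at most $n-2$ on each $\Delta_F$.*

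*Proof.* Fix $j\ne i$. Every $v\in U$ can be reached by a finite chain $u^0=v^0,\dots,v^m=v$ in $U$ whose consecutive terms share label $i$ or label $j$. Otherwise the indicator of the unreachable points would be a nonzero element of $V_i\cap V_j$.

Let $\delta_v$ denote a coordinate vector, with $\delta_{u^0}=0$. Let $t(v,j)$ be the sum of $\delta_{v^l}-\delta_{v^{l-1}}$ over the steps that share label $j$. It annihilates $V_j$. The remaining steps share label $i$, so $t(v,j)-\delta_v$ annihilates $V_i$.

Take a finite $F'\supset F$ that supports $t(v,j)$ for all $v\in F$ and $j\ne i$. Choose any $v_j\in F$ for $j\ne i$, and apply $\prod_{j\ne i}\partial_{t(v_j,j)}$ to (4) on $\Delta_{F'}$. Every $D_j$ with $j\ne i$ is annihilated, leaving $\prod_{j\ne i}\partial_{\delta_{v_j}}D_i=0$.

Thus $\alpha\mapsto D_i(\alpha+\varepsilon\mathbf 1_{F'\setminus F})$ is a polynomial of degree at most $n-2$ on $(1-\varepsilon|F'\setminus F|)\Delta_F$. Let $\varepsilon\downarrow0$. A pointwise limit of such polynomials on an open set is again such a polynomial. ∎

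**Step 3: rigidity of curves.** We need an elementary fact.

(∗) *Let a finite measure on $\mathbb R$ have a positive continuous density, and let $y:\mathbb R\to\mathbb R$ be $C^1$. If the image measure has a real analytic density on $\mathbb R$, then $y$ is a diffeomorphism of $\mathbb R$.*

Indeed, at a critical point, an interval of length $\delta$ and mass at least $c\delta$ would map into an interval of length $o(\delta)$. This contradicts the local boundedness of the image density, so $y'$ never vanishes. A nonzero analytic density cannot vanish on a half-line, so $y$ is onto.

In particular, a linear concept whose $T_i$ is normal under $P$ is Gaussian. To see this, standardize $T_i$ and apply (∗).

**Lemma 4.** *Let $\nu,\tilde\nu$ be probability measures on $\mathbb R$ with positive continuous densities, and let $\gamma,\tilde\gamma:\mathbb R\to\mathbb R^m$ be nonconstant and $C^1$. Suppose that*

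$$
H(\alpha)=\int e^{\langle\alpha,\gamma\rangle}d\nu,\qquad\tilde H(\alpha)=\int e^{\langle\alpha,\tilde\gamma\rangle}d\tilde\nu
$$

*are at most $1$ on a nonempty open convex set $\Delta$, and that $\tilde H=e^DH$ there for a non-affine real polynomial $D$. Then each curve lies in a line. If the lines are not parallel, both $\gamma$ and $\tilde\gamma$ are normally distributed.*

*Proof.* The identity $\tilde H=e^DH$ extends to $\Delta+\mathrm i\mathbb R^m$. For real $r$, write

$$
\operatorname{Re}D(\alpha+\mathrm irt)=\sum_kq_k(\alpha,t)r^{2k}.
$$

The $q_k$ are real polynomials, and $q_1=-\frac12\partial_t^2D(\alpha)$ is not identically zero. Let $k\ge1$ be the largest index with $q_k\not\equiv0$. Exchanging the two curves replaces $D$ by $-D$. We may therefore assume that $q_k>0$ on a nonempty open set $W\subset\Delta\times\mathbb R^m$. For each $(\alpha,t)\in W$ there are then $c,C>0$ with

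$$
|H(\alpha+\mathrm irt)|\le e^{-\operatorname{Re}D(\alpha+\mathrm irt)}\le Ce^{-cr^2}. \tag{5}
$$

Put $\nu_\alpha=e^{\langle\alpha,\gamma\rangle}\nu$, and define $\tilde\nu_\alpha$ likewise. By (5) and Fourier inversion, the image of $\nu_\alpha$ under $\langle t,\gamma\rangle$ has a density $\rho_{\alpha,t}$ that is entire of order at most two. By (∗), $\langle t,\gamma\rangle$ is a diffeomorphism of $\mathbb R$.

Fix $(\alpha,t)\in W$ and use $y=\langle t,\gamma\rangle$ as the parameter of the curve. For any $v\in\mathbb R^m$, write $\langle v,\gamma\rangle=g(y)$. For all small real $\beta$,

$$
\rho_{\alpha+\beta v,t}(y)=e^{\beta g(y)}\rho_{\alpha,t}(y),\qquad y\in\mathbb R.
$$

The meromorphic functions $R_\beta=\rho_{\alpha+\beta v,t}/\rho_{\alpha,t}$ therefore satisfy $R_\beta=(R_{\beta/l})^l$ for every integer $l\ge1$. The order of a zero or pole of $R_\beta$ is divisible by every $l$, so there are none. By Hadamard's theorem, $g$ is a polynomial of degree at most two.

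For small $\beta\ne0$ we also have $(\alpha,t+\beta v)\in W$, so $y+\beta g(y)$ is monotone on $\mathbb R$. Hence $g$ is affine. As $v$ was arbitrary, $\gamma=ya+b$ for fixed vectors $a\ne0$ and $b$.

If $\tilde\gamma$ lies in a line parallel to $a$, we are done. Otherwise choose $v\perp a$ such that $\tilde y=\langle v,\tilde\gamma\rangle$ is nonconstant. For every $\alpha\in\Delta$, the characteristic function of $\tilde y$ under the normalized measure $\tilde\nu_\alpha$ is

$$
\frac{\tilde H(\alpha+\mathrm irv)}{\tilde H(\alpha)}=\exp\big(D(\alpha+\mathrm irv)-D(\alpha)+\mathrm ir\langle v,b\rangle\big).
$$

By Marcinkiewicz's theorem, $\tilde y$ is normal under each of these laws, with variance $\sigma^2(\alpha)=\partial_v^2D(\alpha)>0$. By (∗), $\tilde y$ is a diffeomorphism.

Taking ratios of these normal densities shows that $\langle\alpha-\alpha',\tilde\gamma\rangle$ is a polynomial of degree at most two in $\tilde y$, for all $\alpha,\alpha'\in\Delta$. Consequently

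$$
\tilde\gamma=c_2\tilde y^2+c_1\tilde y+c_0,\qquad 1/\sigma^2(\alpha)=\text{const}-2\langle\alpha,c_2\rangle.
$$

Both $\sigma^2$ and its reciprocal are polynomials, so $c_2=0$. Thus $\tilde\gamma$ lies in a line.

The factor $e^{\langle\alpha,\tilde\gamma\rangle}$ is now the exponential of an affine function of $\tilde y$, so $\tilde y$ is also normal under $\tilde\nu$. It follows that $\log H=\log\tilde H-D$ is a polynomial. By Marcinkiewicz's theorem again, $y$ is normal under the normalized $\nu_\alpha$, and hence under $\nu$. ∎

**Step 4: all discrepancies vanish.** Let $U$ be separated, let $\theta,\tilde\theta$ be regular and equivalent, and let $\theta$ satisfy (R) and (G). Let $E$ be the set of $i$ for which $D_i$ is nonzero on some simplex.

Take $i\in E$. For every $F$ containing a suitable finite set, $D_i$ is non-affine on $\Delta_F$, and the curves $Y_i|_F$ and $\tilde Y_i|_F$ are nonconstant. Lemmas 3 and 4 apply to all these $F$. Linear independence of finitely many functions on $U$ is always witnessed on a finite subset. Hence concept $i$ is linear in both models, and one of the following holds:

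- Its two directions are proportional. Call the set of these indices $E_0$.
- Its two directions are not proportional, and it is Gaussian in both models. Call this set $E_1$, and let $a_i,\tilde a_i$ be the two mean functions.

Enlarge $F$ so that restriction to $F$ is injective on the span of all these directions, and view the directions as vectors in $\mathbb R^F$. The Hessian of $\log H_i$ at $\alpha$ is the covariance of $Y_i|_F$ under the law proportional to $e^{\langle\alpha,Y_i\rangle}P$. So $\nabla^2D_i=-s_i(\alpha)a_ia_i^T$ for $i\in E_0$, with $s_i$ scalar, and $\nabla^2D_i=\tilde a_i\tilde a_i^T-a_ia_i^T$ for $i\in E_1$. By (4),

$$
\sum_{i\in E_1}\tilde a_i\tilde a_i^T=\sum_{i\in E_1}a_ia_i^T+\sum_{i\in E_0}s_i(\alpha)a_ia_i^T. \tag{6}
$$

The left side has rank at most $|E_1|$. By Lemma 2, the $a_i$ are linearly independent, so the right side has rank $|E_1|+\#\{i\in E_0:s_i(\alpha)\ne0\}$. Hence every $s_i$ vanishes identically. This would make $D_i$ affine for $i\in E_0$, so $E_0$ is empty.

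Equation (6) now shows that the two families indexed by $E_1$ have the same span, and that $\tilde a_i=\sum_{j\in E_1}O_{ij}a_j$ with $O^TO=I$. By the choice of $F$, this identity holds on all of $U$. If $E_1$ were nonempty, $O$ would be nondiagonal, and extending it by the identity to $G$ would contradict (G). Therefore every $D_i$ vanishes.

**Step 5: from laws to concepts.**

**Lemma 5.** *Let $\theta,\tilde\theta$ be any equivalent models for which all $D_i$ vanish. If $\theta$ satisfies (D), or is resolved and satisfies (R), then $\theta\sim\tilde\theta$.*

*Proof.* A Laplace transform on an open set determines the law. By independence, $Y$ and $\tilde Y$ therefore have the same finite-dimensional laws. Under (D), an identity $Y_i(u)=\Phi(\sum_jY_j)$ is a property of these laws. It follows from (3) that $\tilde Y_i(u)=\Phi(\tilde S)=\Phi(S)=Y_i(u)$.

In the second case, fix $u$. Restrict all processes to a countable subset of $U$ that contains $u$ and is large enough that $Y$ determines $z$ and $S$ generates its full $\sigma$-field up to null sets. Let $\kappa_s$ be the conditional law of $Y$ given $S=s$, and put $m(y)=\kappa_{\sum_jy_j}(\{y\})$. Since $Y$ determines $z$, we have $w=m(Y)$ and $\tilde Y=\Psi(Y)$ for some Borel map $\Psi$.

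The pairs $(S,Y)$ and $(S,\tilde Y)$ have the same law, so $\Psi$ preserves almost every $\kappa_s$. Therefore

$$
m(\tilde Y)=\kappa_S\big(\Psi^{-1}\{\Psi(Y)\}\big)\ge\kappa_S(\{Y\})=m(Y).
$$

The two ends have the same expectation, so they are equal almost surely. By (R), $Y_i(u)=\Phi(S,m(Y))$ for some $\Phi$. This identity is again a property of the law of $Y$. Hence $\tilde Y_i(u)=\Phi(S,m(\tilde Y))=Y_i(u)$. ∎

When $z_0$ has no atoms, (R) coincides with (D). Steps 4 and 5 thus prove both sufficiency statements of Theorem 1, and Step 1 proves the rest. ∎

### B.2 Extension to General Concepts: Proof of Theorem 2

**(a)** Suppose that there is no additive relation. By (3), $\sum_i(Y_i(u)-\tilde Y_i(u))=0$ in the vector space of random variables modulo null sets. For any linear functional $\ell$ on that space, the functions $u\mapsto\ell(Y_i(u)-\tilde Y_i(u))$ lie in $V_i$ and sum to zero. They therefore vanish. Linear functionals separate points, so $\theta\sim\tilde\theta$.

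Conversely, let $(a_i)$ be a relation, and let $c$ be the indicator vector of $\{i:a_i\ne0\}$. Take the prior $\mathcal N(a(u),I)$. All its means lie in $c^\perp$, so reflection in $c^\perp$ is a symmetry. It changes $Y_i$ whenever $a_i\ne0$.

**(b)** By Lemmas 1 and 5, it suffices to show that all $D_i$ vanish for every equivalent model.

Suppose first that there is no quadratic relation. Then $U$ is separated, since a nonzero $a\in V_i\cap V_j$ would give the relation $k_i=a\otimes a=-k_j$. So Lemma 3 applies. By continuity on closed simplices, the polynomials for different $F$ are restrictions of one another. They define $D_i$ on all finitely supported $\alpha$, and the identities of Step 2 persist.

For fixed $\alpha$, put $k_i(u,v)=\partial_{\delta_u}\partial_{\delta_v}D_i(\alpha)$. These functions are symmetric and sum to zero. Moreover $k_i(\cdot,v)\in V_i$, because $\delta_u-\delta_{u'}$ annihilates $V_i$ when $u_i=u_i'$. Hence all $k_i$ vanish. Each $D_i$ is then affine, and so zero.

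Now suppose that $U$ is separated and each $Y_i(u)$ is bounded. If some $D_i$ is nonzero, choose $F$, $\alpha\in\Delta_F$ and $t$ with $\partial_t^2D_i(\alpha)\ne0$. The even polynomials $r\mapsto\operatorname{Re}D_j(\alpha+\mathrm irt)$ sum to zero and are not all constant. Among those of largest degree, one has a positive leading coefficient. For that $j$, estimate (5) holds for $H_j$. The bounded variable $\langle t,Y_j\rangle$ then has a nonzero entire density under $e^{\langle\alpha,Y_j\rangle}P$, which is impossible. ∎

### B.3 Proofs of Corollaries 1–3

**Corollary 1.** Let $s=(S(u^k))_{k=1}^n$, viewed as a function of $z\in\mathbb R^n$. Column $i$ of $M$ depends only on $z_i$. Hence $s(z)-s(z')=\bar M(z-z')$, where column $i$ of $\bar M$ is the average of that column between $z_i'$ and $z_i$. By multilinearity,

$$
\det\bar M=\int_{[0,1]^n}\det M\big((z_i'+t_i(z_i-z_i'))_{i=1}^n\big)\,dt.
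$$

The integrand is continuous and never zero, so it has constant sign. Thus $s$ is injective, (D) holds, and Theorem 1 applies. The lower bound on $|U|$ follows from Lemmas 1 and 2. ∎

**Corollary 2.** (a) Each $V_i$ is spanned by $u_i-u_i^0$, so every concept is linear with that direction. These functions are linearly independent exactly when $U$ affinely spans $\mathbb R^n$. If they are independent, apply Theorem 2(a). Otherwise apply Lemmas 1 and 2.

(b) Put $T_i=z_i-\lambda_i(u_i^0)$, so that $S(u)=\langle T,a(u)\rangle-|a(u)|^2/2$. If the $a_i$ are independent, then $S$ determines $T$. So (D) holds and Theorem 1 applies. If (G) then fails, the counterexample in Step 1 is an affine isometry. If instead $\sum c_ia_i=0$ with $c\ne0$, reflecting $T$ in $c^\perp$ is a symmetry that changes $Y$. ∎

**Corollary 3.** Each pair $(\psi_i,\psi_j)$ is a local coordinate system. An element of $V_i\cap V_j$ is therefore locally constant on $\Omega$, and hence zero. So $U$ is separated.

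We next show that the analytic solutions of $\sum_ia_i(\psi_i)=0$, with $a_i(u_i^0)=0$, form a finite-dimensional space. This is the standard argument for Bol's bound in web geometry [21]. Suppose that all $a_i$ vanish to order at least $k\ge n-1$ at $u_i^0$. At a preimage of $u^0$, the terms of degree $k$ give $\sum_ic_i(d\psi_i)^k=0$, where $c_i$ is the $k$th Taylor coefficient of $a_i$. The $k$th powers of $n$ pairwise independent linear forms in two variables are linearly independent, by Vandermonde's determinant. So all $c_i$ vanish. By induction and analyticity on the intervals $U_i$, all $a_i$ vanish. A solution is thus determined by finitely many Taylor coefficients.

Write $\gamma_i(z_i)$ for $Y_i$. If $S(z)=S(z')$, then $(\gamma_i(z_i)-\gamma_i(z_i'))_i$ is such a solution. For each $i$, the differences that arise in this way are therefore spanned by finitely many of them. Let $N_i$ be the finite set of endpoints of these spanning differences. By affine independence, $z_i\ne z_i'$ forces $z_i,z_i'\in N_i$.

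So $S$ is injective on the set $\prod_i(\mathbb R\setminus N_i)$, which has full measure. By continuity in $u$, countably many coordinates of $S$ suffice. Thus (D) holds. Affine independence also excludes linear concepts, so $G$ is empty and Theorem 1 applies.

For a Student prior with $\eta$ degrees of freedom, $\partial_c\log p_i(z_i\mid c)$ is a rational function of $c$ with poles at $z_i\pm\mathrm i\sqrt\eta$. Distinct values of $z_i$ give disjoint poles, which proves the required independence. Each $Y_i(u)$ is bounded, so Theorem 2(b) also applies. ∎

### B.4 Identifiability of the Causal Graph

We prove Corollary 4. The equality $Y_i=\tilde Y_i$ reads

$$
T_ia_i-a_i^2/2=\tilde T_i\tilde a_i-\tilde a_i^2/2,
$$

where $T_i$ and $\tilde T_i$ are standard normal under $P$. Hence $\tilde T_i=\pm T_i$, and $\tilde z=Jz+\text{const}$. The marginal covariances therefore satisfy $\tilde\Sigma=J\Sigma J$.

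It remains to recall that the covariance determines the DAG matrix when the error variances are equal [22, 23]. If $\operatorname{Cov}(\epsilon)=s^2I$, then $s^2\Sigma^{-1}=(I-A)(I-A)^T$. The $i$th diagonal entry of this matrix is $1+\sum_jA_{ij}^2$. So the smallest diagonal entries of $\Sigma^{-1}$ equal $s^{-2}$ and occur exactly at the nodes without children. For such a node, column $i$ of $s^2\Sigma^{-1}$ is column $i$ of $I-A$. Deleting that node and repeating recovers $A$.

The DAG matrices $\tilde A$ and $JAJ$ both produce the covariance $J\Sigma J$, so they are equal. Finally, $\tilde\epsilon=(I-\tilde A^T)\tilde z=J\epsilon+\text{const}$. ∎
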